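\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Reg}{\operatorname{Reg}}
\allowdisplaybreaks

\title{\LARGE \bf A Short Proof of the Regret and Constraint Violation Bounds
for Dual Subgradient Tracking over Unbalanced Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper revisits DUST, the algorithm of Wang, Zhu, Sou and Lu for
distributed online convex optimization with a coupled inequality constraint
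over unbalanced time-varying digraphs. Its dynamic regret is known to be
$\mathcal{O}(\sqrt{T}+V_T)$, where $V_T$ is a weighted path length of the
optimal decisions. Its constraint violation is $\mathcal{O}(T^{3/4})$ in
general and $\mathcal{O}(\sqrt{T})$ under Slater's condition. We give a short,
self-contained proof of all three bounds, with explicit constants, for the
same algorithm, parameters and setting. Each bound follows in a few lines from
a one-step inequality for a single primal-dual energy. The proof needs no
imported push-sum estimate, no decomposition of projection residuals, and no
multi-step or exponential drift analysis.
\end{abstract}

\section{Introduction}

In distributed online convex optimization, networked agents repeatedly commit
to decisions before they learn their costs. When they also share a resource,
as vehicles charging from one grid do, their decisions are tied together by an
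inequality that no agent can evaluate alone. The agents must then agree on a
price for the resource, often over one-way links that change with time.

Primal-dual methods for this problem were analyzed in \cite{LZ,YLXJ} for
balanced networks and in \cite{LYX} for unbalanced ones. Wang, Zhu, Sou and Lu
\cite{WZSL} improved the unbalanced guarantees with their distributed dual
subgradient tracking (DUST) algorithm. Their proof has three layers. First, it
takes its network estimates from \cite{LZ,LYX,NOl}. Second, it derives a drift
inequality for the average multiplier by decomposing the residuals of the
local projections. Third, under Slater's condition, it sums the drift over
windows of length $\lceil\sqrt{t}\rceil$ and solves a recursion for an
exponential of the multiplier, following \cite{KL}. Windows are also used in
the centralized analyses \cite{NY,VILT}. The simplest such argument we know,
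\cite[Theorem~2]{NY}, avoids exponentials but is stated for constant
parameters. Later works such as \cite{ZWL,PLZBL,YLL} study other algorithms,
and we know of no second proof of the bounds for DUST.

Here we prove Theorems~1--3 of \cite{WZSL} from first principles. The
algorithm and the rates belong to \cite{WZSL}. Our contribution is to simplify
each of the three layers:
\begin{enumerate}
\item All the network estimates come from \textit{one} elementary lemma, which
we prove in full. It gives a bound that is uniform in time, so limits of
matrix products and geometric convolution sums are not needed.
\item The projection residuals are never expanded. One Cauchy--Schwarz
inequality, weighted by the push-sum variables, shows that the average
multiplier obeys the drift inequality of a \textit{centralized} dual step.
\item The windows and the exponential are removed. With the proximal distance
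included in the energy, the $\mathcal{O}(\sqrt{T})$ violation bound is a
\textit{one-step} induction. The same energy gives the other two bounds, each
by one telescoping sum.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the problem and the
algorithm. Section~\ref{sec:bounds} states the results and credits the tools
behind them, and Section~\ref{sec:conclusion} closes with a summary. The
Appendix contains all proofs. Since the algorithm is unchanged, we refer to
\cite{WZSL} for simulations.

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise
positive part, and $\mathbf{1}_p$, $\mathbf{0}_p$ for the vectors of ones and
zeros in $\mathbb{R}^p$. Vector inequalities are componentwise. For an array
$\bv=(v_1,\ldots,v_N)$ of vectors in $\mathbb{R}^p$, let
\[
|\bv|:=\sum_{i=1}^N\|v_i\|,\qquad \bar v:=\frac1N\sum_{i=1}^N v_i .
\]
An $N\times N$ matrix $Q$ acts on arrays by $(Q\bv)_i=\sum_jQ_{ij}v_j$. For
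$c\in\mathbb{R}^N$, we denote by $c\bar v$ the array with blocks $c_i\bar v$.
If $Q$ is nonnegative and each of its columns sums to $\kappa$, then $Q\bv$
has mean $\kappa\bar v$ and, by the triangle inequality,
\begin{equation}\label{eq:colsum}
|Q\bv|\le\kappa|\bv|.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

At time $t\ge1$, the nodes $\mathcal{V}=\{1,\ldots,N\}$ communicate over a
digraph $(\mathcal{V},\mathcal{E}_t)$, in which an edge $(j,i)$ carries
messages from $j$ to $i$. The mixing matrix $W_t=[w_{ij,t}]$ is nonnegative,
and $w_{ij,t}>0$ exactly when $(j,i)\in\mathcal{E}_t$ or $i=j$.

\begin{assumption}\label{as:network}
There are $a\in(0,1)$ and an integer $B\ge1$ for which the following hold.
\begin{enumerate}
\item Every positive entry of every $W_t$ is at least $a$.
\item Every column of every $W_t$ sums to one.
\item The edges that occur during any one block of times
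$\{kB+1,\ldots,(k+1)B\}$, $k\ge0$, form a strongly connected digraph on
$\mathcal{V}$.
\end{enumerate}
\end{assumption}

Node $i$ has a decision set $X_i\subseteq\mathbb{R}^{d_i}$ and a constraint
function $g_i$ with values in $\mathbb{R}^p$. It learns its cost $f_{i,t}$
after choosing $x_{i,t}\in X_i$. For $\bx=(x_1,\ldots,x_N)$ in
$X:=X_1\times\cdots\times X_N$, put
\[
f_t(\bx):=\sum_{i=1}^Nf_{i,t}(x_i),\qquad g(\bx):=\sum_{i=1}^Ng_i(x_i).
\]
The problem at time $t$ is to minimize $f_t$ over the nonempty set
$\mathcal{X}:=\{\bx\in X: g(\bx)\le\mathbf{0}_p\}$. Let $\bx_t^*$ be a
minimizer.

\begin{assumption}\label{as:problem}
There are constants $R,F,G$ such that the following hold for all $i$ and $t$.
\begin{enumerate}
\item $X_i$ is compact and convex, and its diameter is at most $R$.
\item $f_{i,t}$ and the components of $g_i$ are convex on $X_i$.
\item At every $x\in X_i$ we have $\|g_i(x)\|\le F$, and $f_{i,t}$ has a
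subgradient $\partial f_{i,t}(x)$ of norm at most $G$.
\end{enumerate}
\end{assumption}

This is the setting of \cite{WZSL}, where ``connected'' is explained as the
existence of a path from each node to every other. The bounds in item~3) are
contained in (2)--(3) of \cite{WZSL} and are used throughout that paper. We
list them as hypotheses because compactness alone does not make $G$ uniform
in $t$. As in \cite{WZSL}, the minima defining $\bx_t^*$ and the iterates
below are taken to be attained, which is automatic for continuous functions.

The performance measures are the \textit{dynamic regret} and the
\textit{cumulative constraint violation}:
\begin{align*}
\Reg(T)&:=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bx_t^*)\big),\\
\Reg^c(T)&:=\Big\|\Big[\sum_{t=1}^Tg(\bx_t)\Big]_+\Big\|.
\end{align*}
The movement of the optimal decisions is measured by
\[
V_T:=\sum_{t=1}^T\sqrt{t}\sum_{i=1}^N\|x_{i,t+1}^*-x_{i,t}^*\|.
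\]

\section{Algorithm Description}\label{sec:algorithm}

We state DUST with the parameters $\alpha_t=\sqrt{t}$ and $\eta_t=t$
prescribed in the theorems of \cite{WZSL}. Besides its decision, node $i$
stores a push-sum weight $c_{i,t}$, a constraint tracker $y_{i,t}$ and a
multiplier $\mu_{i,t}$. These are collected in the vector $c_t$ and the arrays
$\by_t$ and $\bmu_t$. Starting from any $x_{i,1}\in X_i$, with $c_{i,1}=1$,
$y_{i,1}=g_i(x_{i,1})$ and $\mu_{i,1}=\mathbf{0}_p$, the nodes compute
\begin{align}
c_{t+1}&=W_tc_t,\qquad
\lambda_{i,t+1}=\frac{(W_t\bmu_t)_i}{c_{i,t+1}},\label{eq:c}\\
x_{i,t+1}&=\operatorname*{arg\,min}_{x\in X_i}\ \phi_{i,t}(x),\label{eq:x}\\
y_{i,t+1}&=(W_t\by_t)_i+g_i(x_{i,t+1})-g_i(x_{i,t}),\label{eq:y}\\
\mu_{i,t+1}&=\big[(W_t\bmu_t)_i+y_{i,t+1}\big]_+,\label{eq:mu}
\end{align}
where
\begin{align*}
\phi_{i,t}(x):={}&\sqrt{t}\,\langle\partial f_{i,t}(x_{i,t}),x-x_{i,t}\rangle\\
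&+\langle\lambda_{i,t+1},g_i(x)\rangle+t\|x-x_{i,t}\|^2 .
\end{align*}
All $\mu_{i,t}$ and $\lambda_{i,t+1}$ are nonnegative. In particular,
$\phi_{i,t}$ is $2t$-strongly convex on $X_i$.

\section{Dynamic Regret and Constraint Violation Bounds}\label{sec:bounds}

This section derives the three bounds from one energy inequality. We begin
with the only fact about the network that we need.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:network}, let $\delta:=a^{NB}$ and $K:=2B/\delta$.
Then $\sum_ic_{i,t}=N$ and $c_{i,t}\ge\delta$ for all $i,t$. Moreover, if
arrays $\bv_t$ satisfy $|\bv_1|\le b$ and $|\bv_{t+1}-W_t\bv_t|\le b$ for all
$t$, then
\begin{equation}\label{eq:mix}
|\bv_t-c_t\bar v_t|\le Kb\qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{ap:mix}.
\end{proof}

Lemma~\ref{lem:mix} is a time-uniform variant of the perturbed push-sum
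estimate \cite[Lemma~1]{NOl}. Its proof combines the standard positivity of
long products of mixing matrices with Doeblin's classical contraction argument
(see, e.g., \cite{Sen}). Applying it first to $\by_t$ and then to $\bmu_t$
gives the following counterpart of \cite[Lemmas~1--2]{WZSL}.

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{as:network} and~\ref{as:problem}, let $Y:=(2K+1)NF$.
For all $t\ge1$,
\begin{gather}
\sum_{i=1}^Ny_{i,t}=g(\bx_t),\qquad|\by_t|\le Y,\label{eq:track}\\
\sum_{i=1}^Nc_{i,t+1}\|\lambda_{i,t+1}-\bar\mu_t\|\le KY.\label{eq:cons}
\end{gather}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{ap:track}.
\end{proof}

For a comparison point $\bu\in X$, define the \textit{energy}
\begin{equation}\label{eq:H}
H_t(\bu):=\frac N2\|\bar\mu_t\|^2+(t-1)\|\bx_t-\bu\|^2 .
\end{equation}
It is nonnegative, and $H_1(\bu)=0$.

\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{as:network} and~\ref{as:problem}, for all $\bu\in X$
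and $t\ge1$,
\begin{align}
H_{t+1}(\bu)-H_t(\bu)\le{}&C+\sqrt{t}\,\big(f_t(\bu)-f_t(\bx_t)\big)\notag\\
&+\langle\bar\mu_t,g(\bu)\rangle,\label{eq:energy}
\end{align}
where $C:=\frac{(K+1)^2Y^2}{2\delta}+\frac{2FKY}{\delta}+\frac{NG^2}{4}+NR^2$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{ap:energy}.
\end{proof}

Lemma~\ref{lem:energy} takes the place of \cite[Lemma~3]{WZSL}. Its primal
half is the usual proximal estimate, used there and in \cite[Lemma~4]{NY}. The
saving is in the dual half. With weights $c_{i,t+1}/N$, the vector
$\bar\mu_{t+1}$ is a convex combination of projected steps that all start from
$\bar\mu_t$. The directions of these steps are bounded, and their weighted
mean is exactly $g(\bx_{t+1})/N$. Convexity of the squared norm therefore lets
us discard the projections. These weights also underlie the Lyapunov functions
for push-sum in \cite{LL}.

\begin{theorem}\label{th:regret}
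Under Assumptions~\ref{as:network} and~\ref{as:problem}, for all $T\ge1$,
\begin{equation}
\Reg(T)\le2C\sqrt{T}+2RV_T .
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:regret}.
\end{proof}

Theorem~\ref{th:regret} is \cite[Theorem~1]{WZSL} with explicit constants.
Paying for a moving comparator with its path length goes back to \cite{Zin}.
Only the feasibility of $\bx_t^*$ is used, so the bound holds against any
sequence in $\mathcal{X}$, with $V_T$ computed for that sequence.

For the constraint violation we hold $\bu$ fixed in \eqref{eq:energy}. Let
$M:=C+NGR$.

\begin{theorem}\label{th:violation}
Under Assumptions~\ref{as:network} and~\ref{as:problem}, for all $T\ge1$,
\begin{equation}
\Reg^c(T)\le NF+\sqrt{2NM}\;T^{3/4}.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:violation}.
\end{proof}

Theorem~\ref{th:violation} recovers \cite[Theorem~2]{WZSL}. Its proof drops
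the last term of \eqref{eq:energy}. Under Slater's condition, that term
prevents the energy from growing whenever the multiplier is large.

\begin{assumption}\label{as:slater}
Some $\hat{\bx}\in X$ and $\epsilon>0$ satisfy
$g(\hat{\bx})\le-\epsilon\mathbf{1}_p$.
\end{assumption}

\begin{theorem}\label{th:slater}
Under Assumptions~\ref{as:network}--\ref{as:slater}, let
$A:=\frac{NM^2}{2\epsilon^2}+NR^2+M$. For all $T\ge1$,
\begin{equation}
\Reg^c(T)\le NF+\sqrt{2NAT}.
\end{equation}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:slater}.
\end{proof}

\begin{remark}
Theorem~\ref{th:slater} recovers \cite[Theorem~3]{WZSL}. To see why no window
is needed, note that the drift bound for $\|\bar\mu_t\|^2$ alone contains
$t(\|\bx_t-\hat{\bx}\|^2-\|\bx_{t+1}-\hat{\bx}\|^2)$. The diameter bounds this
only by $\mathcal{O}(t)$, whereas the restoring term $\epsilon\|\bar\mu_t\|$
should have order $\sqrt{t}$. The windows in \cite{WZSL,NY} serve to average
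this difference out. Inside the energy, however, the proximal distance costs
only $\mathcal{O}(t)$, which is the size we want for $\|\bar\mu_t\|^2$ anyway.
What remains is a two-case induction of the kind that Nedi\'c and Ozdaglar
\cite{NOz} used for the offline dual subgradient method. Sums of primal and
dual squared distances are themselves classical in saddle-point analysis.
\end{remark}

\begin{remark}
The shorter proof does not worsen the worst-case dependence on the network.
For $N\ge2$ and out-degree weights, we may take $\delta=N^{-NB}$. With $F,G,R$
fixed, $C$ then has order $N^2B^4\delta^{-5}$. The factor
$N^6r^{-3}(1-\sigma)^{-3}$ in \cite[Remark~1]{WZSL} has order
$N^9B^3\delta^{-6}$ at the worst-case values $r=\delta$ and
$\sigma=(1-\delta)^{1/(NB)}$ given there. This is larger, since
$B\delta\le1$. Also, we use no bound on the subgradients of $g_i$, and
$\hat{\bx}$ need not lie in the relative interior of $X$.
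\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have given a self-contained proof of the dynamic regret bound and both
constraint violation bounds for DUST. A single contraction lemma and a
weighted Cauchy--Schwarz inequality reduce the effect of the unbalanced
network to an additive constant in the energy inequality \eqref{eq:energy}.
The three bounds then follow from two telescoping sums and one induction.

\begin{thebibliography}{99}

\bibitem{LZ} S. Lee and M. M. Zavlanos, ``On the sublinear regret of
distributed primal-dual algorithms for online constrained optimization,''
arXiv:1705.11128, 2017.

\bibitem{YLXJ} X. Yi, X. Li, L. Xie and K. H. Johansson, ``Distributed online
convex optimization with time-varying coupled inequality constraints,''
\emph{IEEE Trans. Signal Process.}, vol.~68, pp.~731--746, 2020.

\bibitem{LYX} X. Li, X. Yi and L. Xie, ``Distributed online optimization for
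multi-agent networks with coupled inequality constraints,'' \emph{IEEE Trans.
Autom. Control}, vol.~66, no.~8, pp.~3575--3591, 2021.

\bibitem{WZSL} D. Wang, D. Zhu, K. C. Sou and J. Lu, ``Distributed online
optimization with coupled inequality constraints over unbalanced directed
networks,'' arXiv:2309.01509, 2023.

\bibitem{NOl} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over
time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol.~60,
no.~3, pp.~601--615, 2015.

\bibitem{KL} Y. Kim and D. Lee, ``Online convex optimization with stochastic
constraints: zero constraint violation and bandit feedback,''
arXiv:2301.11267, 2023.

\bibitem{NY} M. J. Neely and H. Yu, ``Online convex optimization with
time-varying constraints,'' arXiv:1702.04783, 2017.

\bibitem{VILT} V. Valls, G. Iosifidis, D. J. Leith and L. Tassiulas, ``Online
convex optimization with perturbed constraints,'' arXiv:1906.00049, 2019.

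\bibitem{ZWL} Y. Zhou, X. Wang and T. Li, ``Distributed online economic
dispatch with time-varying coupled inequality constraints,''
arXiv:2512.16241, 2025.

\bibitem{PLZBL} Z. Pan, H. Lei, F. Zuo, Z. Bian and T. Li, ``Distributed
online convex optimization with nonseparable costs and constraints,''
arXiv:2602.10452, 2026.

\bibitem{YLL} K. Yu, J. Lee and D. Lee, ``Constrained online convex
optimization without Slater's condition,'' arXiv:2606.31480, 2026.

\bibitem{Sen} E. Seneta, \emph{Non-negative Matrices and Markov Chains},
2nd~ed. New York: Springer, 1981.

\bibitem{LL} Y. Lin and J. Liu, ``An analysis tool for push-sum based
distributed optimization,'' arXiv:2304.09443, 2023.

\bibitem{Zin} M. Zinkevich, ``Online convex programming and generalized
infinitesimal gradient ascent,'' in \emph{Proc. Int. Conf. Machine Learning},
2003, pp.~928--936.

\bibitem{NOz} A. Nedi\'c and A. Ozdaglar, ``Approximate primal solutions and
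rate analysis for dual subgradient methods,'' \emph{SIAM J. Optim.}, vol.~19,
no.~4, pp.~1757--1780, 2009.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lem:mix}}\label{ap:mix}

Let $L:=NB$ and $P_t:=W_{t+L-1}\cdots W_t$. We claim that every entry of $P_t$
is at least $\delta$. Apply the factors one at a time to a coordinate vector.
Its support never shrinks, because the diagonal entries are positive. Until it
equals $\mathcal{V}$, the support gains a node during each complete block of
times, because some edge of that block leaves it. Any $L$ consecutive times
contain $N-1$ complete blocks. So every entry of $P_t$ is positive, and hence
at least $a^L=\delta$. In particular, $N\delta\le1$.

Column stochasticity gives $\sum_ic_{i,t}=N$. For $t\le L$ we have
$c_{i,t}\ge a^{t-1}\ge\delta$. For $t>L$, every entry of
$c_t=P_{t-L}c_{t-L}$ is at least $N\delta$.

Now put $\bz_t:=\bv_t-c_t\bar v_t$ and $\be_t:=\bv_{t+1}-W_t\bv_t$. Since
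$\bar e_t=\bar v_{t+1}-\bar v_t$,
\[
\bz_{t+1}=W_t\bz_t+(\be_t-c_{t+1}\bar e_t).
\]
We have $|\be_t-c_{t+1}\bar e_t|\le|\be_t|+N\|\bar e_t\|\le2b$, and likewise
$|\bz_1|\le2b$. By \eqref{eq:colsum}, for $t\le L$,
\[
|\bz_t|\le2Lb=N\delta Kb\le Kb .
\]
The blocks of $\bz_t$ sum to zero, so subtracting $\delta$ from every entry of
$P_t$ does not change $P_t\bz_t$. The resulting matrix is nonnegative with
column sums $1-N\delta$. Using \eqref{eq:colsum} again, for every $t\ge1$,
\[
|\bz_{t+L}|\le|P_t\bz_t|+2Lb\le(1-N\delta)|\bz_t|+N\delta Kb .
\]
Thus $|\bz_t|\le Kb$ implies $|\bz_{t+L}|\le Kb$, which proves \eqref{eq:mix}.

\subsection{Proof of Lemma~\ref{lem:track}}\label{ap:track}

Summing \eqref{eq:y} over $i$ shows that $\sum_iy_{i,t}-g(\bx_t)$ keeps its
initial value, which is zero. Lemma~\ref{lem:mix} applies to $\by_t$ with
$b=2NF$, so $|\by_t|\le2KNF+\|g(\bx_t)\|\le Y$.

The map $[\cdot]_+$ is nonexpansive and fixes the nonnegative vectors
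$(W_t\bmu_t)_i$. Hence $|\bmu_{t+1}-W_t\bmu_t|\le|\by_{t+1}|\le Y$, and
Lemma~\ref{lem:mix} applies to $\bmu_t$ with $b=Y$. By \eqref{eq:c}, the left
side of \eqref{eq:cons} equals $|W_t(\bmu_t-c_t\bar\mu_t)|$, which is
therefore at most $KY$.

\subsection{Proof of Lemma~\ref{lem:energy}}\label{ap:energy}

Fix $t$, and abbreviate $c_i:=c_{i,t+1}$, $\lambda_i:=\lambda_{i,t+1}$ and
$x_i^+:=x_{i,t+1}$.

\textit{Dual step.} Let $q_i:=c_i(\lambda_i-\bar\mu_t)+y_{i,t+1}$, so that
\eqref{eq:mu} reads $\mu_{i,t+1}=[c_i\bar\mu_t+q_i]_+$. Since $\sum_ic_i=N$
and $\sum_ic_i\lambda_i=N\bar\mu_t$, Lemma~\ref{lem:track} gives
$\sum_iq_i=g(\bx_{t+1})$ and $\sum_i\|q_i\|\le(K+1)Y$. By the Cauchy--Schwarz
inequality with weights $c_i$,
\begin{align}
&N\|\bar\mu_{t+1}\|^2\le\sum_i\frac{\|\mu_{i,t+1}\|^2}{c_i}
\le\sum_i\frac{\|c_i\bar\mu_t+q_i\|^2}{c_i}\notag\\
&\quad\le N\|\bar\mu_t\|^2+2\langle\bar\mu_t,g(\bx_{t+1})\rangle
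+\frac{(K+1)^2Y^2}{\delta}.\label{eq:dual}
\end{align}
The last step expands the square and uses $c_i\ge\delta$.

\textit{Primal step.} The point $x_i^+$ minimizes the $2t$-strongly convex
function $\phi_{i,t}$ over $X_i$, so
\[
\phi_{i,t}(x_i^+)+t\|x_i^+-u_i\|^2\le\phi_{i,t}(u_i).
\]
On the left, completing the square gives
$\phi_{i,t}(x_i^+)\ge\langle\lambda_i,g_i(x_i^+)\rangle-G^2/4$. On the right,
we apply the subgradient inequality for $f_{i,t}$ at $x_{i,t}$. This yields
\begin{align*}
&t\|x_i^+-u_i\|^2-t\|x_{i,t}-u_i\|^2\\
&\quad\le\sqrt{t}\,\big(f_{i,t}(u_i)-f_{i,t}(x_{i,t})\big)+G^2/4\\
&\qquad+\langle\lambda_i,g_i(u_i)-g_i(x_i^+)\rangle .
\end{align*}
Sum over $i$ and replace each $\lambda_i$ by $\bar\mu_t$. By \eqref{eq:cons},
the replacement costs at most
$2F\sum_i\|\lambda_i-\bar\mu_t\|\le2FKY/\delta$. Hence
\begin{align}
&t\|\bx_{t+1}-\bu\|^2-t\|\bx_t-\bu\|^2\notag\\
&\quad\le\sqrt{t}\,\big(f_t(\bu)-f_t(\bx_t)\big)
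+\frac{NG^2}{4}+\frac{2FKY}{\delta}\notag\\
&\qquad+\langle\bar\mu_t,g(\bu)-g(\bx_{t+1})\rangle.\label{eq:primal}
\end{align}

Add \eqref{eq:primal}, one half of \eqref{eq:dual}, and the inequality
$\|\bx_t-\bu\|^2\le NR^2$. The terms $\langle\bar\mu_t,g(\bx_{t+1})\rangle$
cancel, and \eqref{eq:energy} results.

\subsection{Proof of Theorem~\ref{th:regret}}\label{ap:regret}

Let $h_t:=H_t(\bx_t^*)$ and $\Delta_t:=\sum_i\|x_{i,t+1}^*-x_{i,t}^*\|$. The
function $\|x_{i,t+1}-\cdot\|^2$ is $2R$-Lipschitz on $X_i$, so
$h_{t+1}\le H_{t+1}(\bx_t^*)+2Rt\Delta_t$. Take $\bu=\bx_t^*$ in
\eqref{eq:energy}, where $\langle\bar\mu_t,g(\bx_t^*)\rangle\le0$, and divide
by $\sqrt{t}$. Since $h_{t+1}\ge0$,
\[
f_t(\bx_t)-f_t(\bx_t^*)\le\frac{h_t}{\sqrt{t}}-\frac{h_{t+1}}{\sqrt{t+1}}
+\frac{C}{\sqrt{t}}+2R\sqrt{t}\,\Delta_t .
\]
Summing over $t\le T$ proves the theorem, because $h_1=0$, $h_{T+1}\ge0$ and
$\sum_{t\le T}t^{-1/2}\le2\sqrt{T}$.

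\subsection{Proof of Theorem~\ref{th:violation}}\label{ap:violation}

Summing \eqref{eq:mu} over $i$ and using \eqref{eq:track} gives
$N\bar\mu_{t+1}\ge N\bar\mu_t+g(\bx_{t+1})$. Therefore
$\sum_{t=1}^Tg(\bx_t)\le g(\bx_1)+N\bar\mu_T$, and for every $\bu\in X$,
\begin{equation}\label{eq:viol}
\Reg^c(T)\le NF+N\|\bar\mu_T\|\le NF+\sqrt{2NH_T(\bu)}.
\end{equation}
The subgradient inequality at $\bu$ gives $f_t(\bu)-f_t(\bx_t)\le NGR$, so
\eqref{eq:energy} implies
\begin{equation}\label{eq:drift}
H_{t+1}(\bu)\le H_t(\bu)+M\sqrt{t}+\langle\bar\mu_t,g(\bu)\rangle .
\end{equation}
For $\bu\in\mathcal{X}$ the last term is nonpositive, and summation gives
$H_T(\bu)\le MT^{3/2}$. Substituting this into \eqref{eq:viol} completes the
proof.

\subsection{Proof of Theorem~\ref{th:slater}}\label{ap:slater}

Write $H_t:=H_t(\hat{\bx})$. Since $\bar\mu_t\ge\mathbf{0}_p$, we have
$\langle\bar\mu_t,\mathbf{1}_p\rangle\ge\|\bar\mu_t\|$, and \eqref{eq:drift}
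gives
\[
H_{t+1}\le H_t+M\sqrt{t}-\epsilon\|\bar\mu_t\|.
\]
We show by induction that $H_t\le At$, starting from $H_1=0$. If
$\epsilon\|\bar\mu_t\|\ge M\sqrt{t}$, then $H_{t+1}\le H_t\le At$. Otherwise,
the definition \eqref{eq:H} gives
\[
H_{t+1}\le H_t+M\sqrt{t}\le\frac{NM^2}{2\epsilon^2}\,t+NR^2t+Mt=At .
\]
In both cases $H_{t+1}\le A(t+1)$. The theorem now follows from
\eqref{eq:viol}.

\end{document}
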